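\documentclass[10pt,conference,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{claim}{Claim}
\newtheorem{fact}{Fact}

\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\bM}{\mathbf M}
\newcommand{\od}{\overline d}
\newcommand{\Fq}{\mathbb F_q}
\newcommand{\Gent}{\overline{\Gamma}{}^{*}}
\newcommand{\Glin}{\Gamma^{\mathrm{lin}}}
\newcommand{\tight}{\mathsf T}
\newcommand{\rlo}{\underline r}
\newcommand{\rup}{\overline r}

\begin{document}

\title{Heterogeneous Demand-Private Coded Caching: Undecidability of the Memory--Rate Trade-off under User-Dependent Demand Sets}
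\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study demand-private coded caching with arbitrary file sizes, arbitrary cache sizes, and independent demands whose supports may differ across users. For two users and two files, the memory--rate region is known to be described by eight linear inequalities. We show that no such description exists in general. For every $n$, we construct a caching system whose region has an affine section that, among normalized polymatroids on $n$ elements, contains every linear one and only almost entropic ones. Combining this with recent undecidability results for information inequalities and matroids, we obtain two consequences. First, there is one fixed system for which no algorithm can decide, or even enumerate, the valid linear converse bounds. Its region cannot be described by finitely many linear or polynomial inequalities with rational coefficients. Second, when the system is part of the input, no algorithm can decide whether a given memory--rate tuple is achievable. Our schemes use private randomness at the server, have zero error, and are perfectly private against each individual user. The converse holds for arbitrary nonlinear schemes. The construction needs some requests to have probability zero, so it does not cover systems in which every user may request every file.
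\end{abstract}

\section{Introduction}
\label{sec:intro}

In the coded caching model of Maddah-Ali and Niesen~\cite{MaddahAli14}, a server with $N$ files serves $K$ users over a noiseless broadcast link. The caches are filled before the demands are known, and one coded transmission then satisfies all users. The central problem is to determine which cache sizes and transmission rates can be achieved together. Exact answers, where known, consist of a finite list of linear converse bounds and a scheme for each corner point.

In \emph{demand-private} coded caching~\cite{Wan21,Gurjarpadhye22}, a user must also learn nothing about the requests of the others. For equal file and cache sizes, the exact trade-off is known for two users~\cite{Kamath20,Gurjarpadhye22}, for three users and two files~\cite{Lu25}, and on certain ranges of small and large caches~\cite{Lu25,Xu26}.

Files, caches and users need not be alike. Chang \emph{et al.}~\cite{Chang22} formulated the \emph{fully heterogeneous} problem, with arbitrary file sizes, cache sizes and demand distributions, and solved it for $N=K=2$ without privacy. Users who request from different parts of the library were studied in~\cite{Zhang22,Brunero22}. Eswar and Ravi~\cite{Eswar26} added demand privacy to the fully heterogeneous problem with independent demands, and characterized the case $N=K=2$ by eight linear inequalities. This raises the question of whether larger systems also have an exact characterization, even a very long one.

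In this paper, we show that they need not. Our main construction, Theorem~\ref{thm:embedding}, gives for each $n$ a system with fixed file sizes and fixed demand distributions, together with an affine map from set functions $h$ on $n$ elements to memory--rate tuples. For a normalized polymatroid $h$, the tuple is achievable if $h$ is linear over some finite field, and only if $h$ is almost entropic. A recent preprint~\cite{Undecidable26} shows that, for a certain fixed $n$, the linear inequalities valid on any class between these two cannot be enumerated. We deduce in Theorem~\ref{thm:undecidable} that the converse bounds of one fixed caching system cannot be enumerated either. From the results of K\"uhne and Yashfe~\cite{Kuhne22,Yashfe25}, we further deduce that achievability is undecidable. In our systems each user requests only from a subset of the library. This is allowed by the model of~\cite{Eswar26}, and our proof depends on it.

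Entropy functions were embedded in network coding problems by Chan and Grant~\cite{Chan08}, and Li~\cite{Li23} proved that solvability of networks is undecidable. Those reductions choose the network so as to prescribe what each node sees. A caching system offers no such control: there is a single link, a cache may hold any function of the library, and every combination of individual requests must be served. We use privacy in place of the network. The argument behind the bounds (DP1) and (DP2) of~\cite{Eswar26} shows that one user without a cache can force certain files to be revealed whenever anybody requests them. We use such files to make the remaining users take turns, so that each of them tests one value of $h$. For achievability, we hide the demands by secret changes of basis, a technique used in~\cite{Xu26}.

Section~\ref{sec:model} describes the model, and Section~\ref{sec:results} states the results. Section~\ref{sec:proof} proves Theorem~\ref{thm:embedding}, and Section~\ref{sec:discussion} discusses its scope. The other two theorems are proved in the appendices.

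\section{System Model and Problem Formulation}
\label{sec:model}

We write $[n]=\{0,\ldots,n-1\}$. A server holds $N$ independent files $\overline W=(W_0,\ldots,W_{N-1})$. File $W_i$ consists of $F_iL$ uniform bits, where the positive integer $F_i$ is its size and $L$ is the block length. For a set $\cS$ of files, let $W_{\cS}=(W_i)_{i\in\cS}$. There are $K$ users, whose demands $\overline D=(D_0,\ldots,D_{K-1})$ are mutually independent. The support $\cD_k\subseteq[N]$ of $D_k$ is the \emph{demand set} of user $k$, and a \emph{demand vector} is an element $\od$ of $\prod_k\cD_k$. A \emph{system} is specified by $N$, $K$, the file sizes and the demand distributions.

As in~\cite{Gurjarpadhye22,Xu26}, the server has private randomness $P$ with a finite alphabet, and $P$, $\overline W$ and $\overline D$ are independent. A scheme consists of caches and transmissions
\begin{align}
Z_k=C_k(P,\overline W),\qquad X_{\od}=E_{\od}(P,\overline W).
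\end{align}
Any key shared with user $k$ is part of $Z_k$ and counts towards its size.\footnote{In~\cite{Eswar26}, the only randomness consists of the users' keys, and the converse there also counts them towards the caches. Our converse covers that model. Our schemes use randomness that no user knows.} The scheme is \emph{demand-private} if, for all $k\in[K]$,
\begin{align}
H(W_{D_k}\mid Z_k,D_k,X_{\overline D})&=0,\label{eq:recovery}\\
I(\overline D_{-k};Z_k,D_k,X_{\overline D})&=0,\label{eq:privacy}
\end{align}
where $\overline D_{-k}$ denotes the demands of the other users.

Let $\bM=(M_0,\ldots,M_{K-1})$. The tuple $(\bM,R)$ is \emph{achievable} if, for every $\epsilon>0$, there is a demand-private scheme of some block length $L$ in which $Z_k$ has at most $(M_k+\epsilon)L$ bits and every transmission has at most $(R+\epsilon)L$ bits. The \emph{memory--rate region} $\cR$ is the set of achievable tuples. It is closed, and it is convex by memory sharing with independent randomness. A \emph{linear converse bound} is an inequality $\sum_k c_kM_k+cR\ge c'$ with rational coefficients that holds on all of $\cR$.

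A scheme is \emph{$\Fq$-linear} if bits are replaced by symbols of $\Fq$ and, for each value of $P$, all caches and transmissions are affine functions of the files. The corresponding region is denoted by $\cR^q$.

\begin{remark}
\label{rem:support}
Condition \eqref{eq:privacy} says that the distribution of $(Z_k,X_{\od})$ depends on the demand vector $\od$ only through $d_k$. Hence $\cR$ depends on the demand distributions only through the sets $\cD_k$, and we may take $D_k$ to be uniform on $\cD_k$. When $\cD_k=[N]$ for all $k$, this is the reduction to uniform demands in~\cite[Remark~1]{Eswar26}. That reduction does not remove the dependence on the demand sets.
\end{remark}

We also need some notation for set functions $h$ on the subsets of $[n]$, always with $h(\emptyset)=0$. A \emph{polymatroid} is a monotone submodular set function. Let $\Gent_n$ be the closure of the set of entropy functions of $n$ finite random variables. It is a convex cone~\cite{Zhang97}, and its members are called \emph{almost entropic}. By convexity, it contains all conditional entropy functions. A \emph{rank function} assigns to $A\subseteq[n]$ the dimension of the sum of the subspaces indexed by $A$, for some $n$ subspaces of a finite-dimensional vector space. Let $\Gamma^q_n$ be the closed convex cone generated by the rank functions over $\Fq$, and let $\Glin_n$ be the one generated by those over all finite fields. Then $\Gamma^q_n\subseteq\Glin_n\subseteq\Gent_n$.

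The \emph{tight part} of $h$ is
\begin{align}
\label{eq:tight}
(\tight h)(A)=h(A)-\sum_{j\in A}\bigl(h([n])-h([n]\setminus\{j\})\bigr).
\end{align}
The map $\tight$ is linear and sends the function $A\mapsto|A|$ to zero. Mat\'u\v s and Csirmaz~\cite{Matus16} proved that $\tight$ maps $\Gent_n$ into itself. It also maps $\Gamma^q_n$ into itself, as is seen by replacing each subspace in turn by its intersection with the sum of the others.

\section{Results}
\label{sec:results}

Subsection~\ref{subsec:general} gives a general way of making a linear scheme private. Subsection~\ref{subsec:embedding} defines our systems and relates their regions to the cones above. Subsection~\ref{subsec:undecidable} states the undecidability results.

\subsection{General Construction from Regular Linear Schemes}
\label{subsec:general}

Consider vectors whose entries are linear forms in the file symbols. We say that $y$ is \emph{computable} from $Z$ if its entries lie in the span of the entries of $Z$, and we write $y\equiv y'\pmod Z$ if $y-y'$ is computable from $Z$. We say that $y$ is \emph{independent modulo $Z$} if no non-trivial linear combination of its entries is computable from $Z$.

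\begin{definition}[Regular linear scheme]
\label{def:regular}
A deterministic linear scheme over $\Fq$, not necessarily private, is \emph{regular} if the following hold for every demand vector $\od$ and every user $k$.
\begin{itemize}
\item[(C1)] $W_{d_k}$ is computable from $(Z_k,X_{\od})$.
\item[(C2)] $X_{\od}$ is independent modulo $Z_k$.
\item[(C3)] The dimension of the space of forms in $W_{d_k}$ that are computable from $X_{\od}$ alone depends only on $k$ and $d_k$.
\end{itemize}
\end{definition}

\begin{theorem}
\label{thm:regular}
Suppose that, for some positive integer $u$, there is a regular linear scheme over $\Fq$ with files of $F_iu$ symbols, caches of at most $M_ku$ symbols and transmissions of at most $Ru$ symbols. Then $(\bM,R)$ belongs to both $\cR^q$ and $\cR$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:regular}.
\end{IEEEproof}

\subsection{Embedding Polymatroids in the Memory--Rate Region}
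\label{subsec:embedding}

Fix $n\ge1$ and put
\begin{align}
\label{eq:parameters}
m=2^{n+1}-1,\quad K=m+2,\quad g=m(K+4n^2+1),\quad f=4g(3n+1),\quad \Lambda=2f.
\end{align}
The system $\mathfrak S_n$ has $N=n+5g+m$ files of three kinds:
\begin{itemize}
\item $n$ \emph{small} files of size $f$, indexed by $[n]$;
\item $5g$ \emph{large} files of size $3\Lambda$, indexed by a disjoint union $\cG=\cG_0\cup\cG_1\cup\cG_2$ with $|\cG_0|=|\cG_1|=g$ and $|\cG_2|=3g$;
\item $m$ \emph{idle} files of size $m\Lambda$, indexed by a set $\cC$.
\end{itemize}
Its users are User~$0$, User~$1$, and $m$ \emph{testers} labelled by
\begin{align}
\cT=\{*\}\cup\{A^+,A^-:\emptyset\ne A\subseteq[n]\}.
\end{align}
Their demand sets are listed in Table~\ref{tab:users}. We denote the regions of $\mathfrak S_n$ by $\cR_n$ and $\cR_n^q$.

For a set function $h$ with values in $[0,1]$, let
\begin{align}
\rho_A=4n|A|+h(A).
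\end{align}
Let $v(h)$ be the tuple with the cache sizes in Table~\ref{tab:users} and the rate $R=(m^2+1)\Lambda$. The map $h\mapsto v(h)$ is affine and injective.

\begin{table}[ht]
\centering
\caption{The users of $\mathfrak S_n$ and their cache sizes at $v(h)$.}
\label{tab:users}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|}
\hline
User & Demand set & Cache size at $v(h)$\\ \hline
$0$ & $[n]\cup\cG$ & $10g\Lambda+nf$\\ \hline
$1$ & $\cC$ & $0$\\ \hline
$*$ & $\cG\cup\cC$ & $10g\Lambda$\\ \hline
$A^+$ & $A\cup\cG_0\cup\cC$ & $3g\Lambda+3g\rho_A$\\ \hline
$A^-$ & $A\cup\cG_0\cup\cG_1\cup\cC$ & $6g\Lambda+|A|f-(2g+|A|)\rho_A$\\ \hline
\end{tabular}
\end{table}

The converse is stated in terms of the following affine functions of $(\bM,R)$:
\begin{align}
\lambda&=R-m^2\Lambda+mM_1,\\
\sigma_*&=M_*+5g\lambda-15g\Lambda,\\
\sigma&=M_0+5g\lambda-15g\Lambda-nf+n\sigma_*,\\
\rlo(A)&=\frac{3g}{2g+|A|}\bigl(6g\Lambda+|A|f-M_{A^-}\bigr)-\sigma,\\
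\rup(A)&=M_{A^+}-3g\Lambda+(n+1)\sigma.
\end{align}
At the tuple $v(h)$, we have $\lambda=\Lambda$, $\sigma_*=\sigma=0$, and
\begin{align}
\label{eq:match}
\rlo(A)=\rup(A)=3g\bigl(h(A)+4n|A|\bigr).
\end{align}

\begin{theorem}
\label{thm:embedding}
For every $n\ge1$, the system $\mathfrak S_n$ has the following properties.
\begin{itemize}
\item[(a)] If $h\in\Glin_n$ and $h([n])\le1$, then $v(h)\in\cR_n$.
\item[(b)] For every $(\bM,R)\in\cR_n$, there is an $r\in\Gent_n$ such that $\rlo(A)\le r(A)\le\rup(A)$ for all non-empty $A\subseteq[n]$.
\end{itemize}
Both statements remain true if $\cR_n$ is replaced by $\cR^q_n$ and both cones are replaced by $\Gamma^q_n$.
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:proof}.
\end{IEEEproof}

\begin{corollary}
\label{cor:section}
For every polymatroid $h$ on $[n]$ with $h([n])\le1$,
\begin{align}
h\in\Glin_n\ \Longrightarrow\ v(h)\in\cR_n\ \Longrightarrow\ h\in\Gent_n.
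\end{align}
Moreover, $v(h)\in\cR^q_n$ if and only if $h\in\Gamma^q_n$.
\end{corollary}
\begin{IEEEproof}
The first implication is Theorem~\ref{thm:embedding}(a). If $v(h)\in\cR_n$, then Theorem~\ref{thm:embedding}(b) and \eqref{eq:match} show that $A\mapsto h(A)+4n|A|$ is almost entropic. So is its tight part, which equals $\tight h$. Since $h$ is monotone, $h-\tight h$ is a non-negative combination of the rank functions $A\mapsto|A\cap\{j\}|$. Hence $h\in\Gent_n$. The same argument applies to $\cR^q_n$ and $\Gamma^q_n$.
\end{IEEEproof}

\subsection{Undecidability}
\label{subsec:undecidable}

We use two results from the literature, which are needed only for Theorem~\ref{thm:undecidable}.

\begin{fact}[{\cite[Sec.~9]{Undecidable26}}]
\label{fact:inequalities}
There is an integer $n_0$ with the following property. Let $\mathcal V\subseteq\Gent_{n_0}$ contain all rank functions over $\mathbb F_2$. Then the set of integer vectors $c$ such that $\sum_Ac_Ah(A)\ge0$ for all $h\in\mathcal V$ is not computably enumerable.
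\end{fact}

\begin{fact}[{\cite[Sec.~9]{Kuhne22}, \cite[Sec.~7]{Yashfe25}}]
\label{fact:matroids}
There are a finitely presented group with an unsolvable word problem and an algorithm that turns a word $w$ in its generators into a finite list of matroids, with the following properties. If $w\ne1$, some matroid in the list is a limit of positive multiples of rank functions over fields. If $w=1$, no matroid in the list is almost entropic.
\end{fact}

Fact~\ref{fact:matroids} is the reduction behind~\cite[Theorem~1]{Yashfe25}. Its first half is due to~\cite{Kuhne22}.

\begin{theorem}
\label{thm:undecidable}
The following hold for demand-private coded caching with independent demands and user-dependent demand sets.
\begin{itemize}
\item[(a)] The linear converse bounds of the fixed system $\mathfrak S_{n_0}$ are not computably enumerable. In particular, no algorithm decides whether a given inequality is such a bound.
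\item[(b)] The region $\cR_{n_0}$ cannot be defined by a finite Boolean combination of polynomial inequalities with rational coefficients, even with auxiliary real variables.
\item[(c)] No algorithm decides, given a system and a rational tuple $(\bM,R)$, whether the tuple is achievable.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:undecidable}. Parts (a) and (b) use Fact~\ref{fact:inequalities}, and part (c) uses Fact~\ref{fact:matroids}.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:embedding}}
\label{sec:proof}

We prove part (a) in Subsection~\ref{subsec:achievability} and part (b) in Subsection~\ref{subsec:converse}. In both parts, the set function is carried by the small files, conditioned on the cache of User~$0$ and the files in $\cG_0\cup\cG_1$. Tester $A^+$ bounds its value at $A$ from above, and tester $A^-$ bounds it from below.

\subsection{Achievability}
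\label{subsec:achievability}

Since $v$ is affine and the regions are closed and convex, it suffices to treat
\begin{align}
h(A)=\frac1u\operatorname{rank}(\mathbf H_j)_{j\in A},
\end{align}
where $\mathbf H_0,\ldots,\mathbf H_{n-1}$ are $u\times u$ matrices over $\Fq$, stacked vertically. Indeed, these functions include zero and every rank function divided by its value at $[n]$. By Theorem~\ref{thm:regular}, we only need a regular linear scheme at $v(h)$. All lengths and dimensions below are measured in \emph{units} of $u$ symbols. Note that $4n^2+1\le g\le f=\Lambda/2$.

\smallskip
\noindent\underline{File partition:}
Split each large file as $W_i=(U_i,V_i,V_i')$, with $\Lambda$ units in each part. Partition $\cG_0$ into $m$ blocks $\cB_t$, $t\in\cT$, of $K+4n^2+1$ files each. Fix a three-to-one map $\tau:\cG_2\to\cG_1$. We name some disjoint pieces of the parts $U_i$.
\begin{itemize}
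\item For $i\in\cG_1$, let $U_i^\circ$ be the first $4n$ units of $U_i$. It consists of the one-unit pieces $e_{j,i}$ and $b_{j,i'}$, where $j\in[n]$ and $i'\in\tau^{-1}(i)$.
\item For $i\in\cG_2$, the first $4n^2+1$ units of $U_i$ consist of pieces $p_{j,i}$, $j\in[n]$, of $4n$ units each, and a one-unit piece $\omega_i$.
\end{itemize}
For $j\in[n]$, define
\begin{align}
\psi_j=\Bigl((e_{j,i})_{i\in\cG_1},\ (p_{j,i})_{i\in\cG_2},\ (b_{j,i}+\mathbf H_j\omega_i)_{i\in\cG_2}\Bigr).
\end{align}
This vector has $g+3g(4n+1)=f$ units, and its entries are linearly independent. Split the small file $W_j$ in the same pattern:
\begin{align}
W_j=\Bigl((\hat e_{j,i})_{i\in\cG_1},\ (\hat p_{j,i})_{i\in\cG_2},\ (\hat b_{j,i})_{i\in\cG_2}\Bigr).
\end{align}

\smallskip
\noindent\underline{Caching:}
User~$1$ stores nothing. User~$0$ stores
\begin{align}
Z_0=\Bigl((V_i,V_i')_{i\in\cG},\ (W_j-\psi_j)_{j\in[n]}\Bigr).
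\end{align}
Thus $W_j\equiv\psi_j\pmod{Z_0}$, and $(U_i)_{i\in\cG}$ is independent modulo $Z_0$.

Put $\nu_*=\Lambda$, $\nu_{A^+}=4n$ and $\nu_{A^-}=\rho_A$, so that $1\le\nu_t\le4n^2+1$ for $t\ne*$. Tester $t$ stores all the small and large files in its demand set, with the following omissions.
\begin{itemize}
\item From a large file $a\notin\cB_t$, it omits the first $\nu_t$ units of $V_a$. From a large file $a\in\cB_t$, it omits the last $\nu_t$ units of $V_a$. Let $x_{t,a}$ be the omitted part.
\item From a small file $a\in A$, tester $A^-$ omits the first $\rho_A$ units, which lie among the pieces $\hat e_{a,i}$. Let $x_{A^-,a}$ be the first $\rho_A$ units of $W_a-\psi_a$. It differs from the omitted part by symbols that $A^-$ stores.
\end{itemize}
Tester $A^+$ omits nothing from its small files. Wherever it is defined, $x_{t,a}$ has $\nu_t$ units, is computable from $Z_0$, and supplies exactly the part of $W_a$ that tester $t$ lacks.

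Tester $A^+$ stores some further forms. For $i\in\cG_1$, let $\Sigma_{A,i}$ be the space of forms in $U_i^\circ$ spanned by the entries of $e_{j,i}$, $j\in A$, and by all forms
\begin{align}
\label{eq:parity}
\sum_{j\in A}c_jb_{j,i'},\qquad i'\in\tau^{-1}(i),
\end{align}
in which the row vectors $c_j$ satisfy $\sum_{j\in A}c_j\mathbf H_j=0$. Modulo $Z_0$, we have $e_{j,i}\equiv\hat e_{j,i}$, and the form \eqref{eq:parity} is congruent to $\sum_{j\in A}c_j\hat b_{j,i'}$. So every form in $\Sigma_{A,i}$ is congruent to a form in $W_A$. The dimension of $\Sigma_{A,i}$ is $|A|+3(|A|-h(A))$. For each $i\in\cG_1$, tester $A^+$ stores a basis of a complement of $\Sigma_{A,i}$ in the space of forms in $U_i^\circ$. Its cache therefore has size
\begin{align}
g(3\Lambda-4n)+|A|f+g\bigl(4n-4|A|+3h(A)\bigr)=3g\Lambda+3g\rho_A.
\end{align}
The other caches have the sizes in Table~\ref{tab:users} by direct counting. No omitted symbol appears in the cache of the tester that omits it, so $x_{t,a}$ is independent modulo $Z_t$.

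The placement is designed so that every tester holds something that User~$0$ can use.

\begin{claim}
\label{claim:side}
For every tester $t$ and every $i\in[n]\cup\cG$, there are vectors $y$ of $\nu_t$ units and $y'$ of at most $\Lambda-\nu_t$ units, involving only small files and the parts $U_a$, such that:
\begin{itemize}
\item[(i)] $y$ is computable from $Z_t$;
\item[(ii)] $(y,y')$ is independent modulo $Z_0$;
\item[(iii)] $W_i$ is computable from $(Z_0,y,y')$.
\end{itemize}
\end{claim}
\begin{IEEEproof}
First let $i$ be large. It suffices to find $y$ that is computable from $Z_t$ and is congruent modulo $Z_0$ to $\nu_t$ units of linearly independent forms in $U_i$. We then let $y'$ complete those forms to a basis of the forms in $U_i$. There are four cases.
\begin{itemize}
\item If $i\in\cD_t$, take $\nu_t$ units of $U_i$.
\item If $t=A^+$ and $i\in\cG_1$, every form in $U_i^\circ$ is congruent to a form computable from $Z_t$. This gives $4n$ units.
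\item If $t=A^+$ and $i\in\cG_2$, take $\hat p_{j,i}\equiv p_{j,i}$ for one $j\in A$.
\item If $t=A^-$ and $i\in\cG_2$, the tester can compute $\hat p_{j,i}\equiv p_{j,i}$ and $\hat b_{j,i}-b_{j,i}\equiv\mathbf H_j\omega_i$ for all $j\in A$. The right-hand sides span $4n|A|+h(A)=\nu_t$ units.
\end{itemize}
Now let $i$ be small, and fix any $a\in\cG_0$. If $t\ne*$, take $\nu_t$ units of $U_a$ as $y$, and take $y'=W_i$. If $t=*$, let $y$ consist of $\psi_i$ and $f$ units of $U_a$, and let $y'$ be empty. In both cases (ii) holds because $\psi_i$ does not involve $U_a$.
\end{IEEEproof}

\smallskip
\noindent\underline{Delivery:}
Fix a demand vector $\od$. Call a tester $t$ \emph{active} if $x_{t,d_t}$ is defined. A tester that is not active requests either an idle file or a file that it stores in full.

We first choose masks from files that nobody requests. At most $K$ files are requested, so there is an unrequested file $i^\circ\in\cG_2$, and each block $\cB_t$ contains at least $4n^2+1$ unrequested files. Put $\mu_0=V_{i^\circ}$ and $\mu_*=V'_{i^\circ}$. For a tester $t\ne*$, form $\mu_t$, of $\nu_t$ units, from the first unit of $V_a$ for unrequested files $a\in\cB_t$. By the placement:
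\begin{itemize}
\item[(M1)] The masks consist of distinct symbols of unrequested files, and User~$0$ stores all of them.
\item[(M2)] Tester $t$ stores $\mu_t$, and no symbol of any other mask appears in $Z_t$.
\end{itemize}
For (M2), note that the first unit of $V_a$, $a\in\cB_t$, is omitted by every tester other than $t$. Also, the only tester that stores part of $W_{i^\circ}$ is $*$, and it omits $V_{i^\circ}$.

The transmission $X_{\od}$ consists of each requested idle file, sent once, and a vector $Y_{\od}$. Below, $\mu_0$ is truncated to the length of $y'$.

\emph{Case 1: exactly one tester $t$ is active.} Take $y,y'$ from Claim~\ref{claim:side} with $i=d_0$, and send
\begin{align}
\label{eq:case1}
Y_{\od}=\bigl(x_{t,d_t}+y+\mu_t,\ \ y'+\mu_0\bigr).
\end{align}
This has at most $\Lambda$ units, so $X_{\od}$ has at most $(m^2+1)\Lambda$ units.

\emph{Case 2: the number of active testers is not one.} For each active $t$, let $y_t$ be $\nu_t$ units of $U_a$ for an unrequested $a\in\cB_t$. Let $y'=U_{d_0}$ if $d_0$ is large, and $y'=W_{d_0}$ if $d_0$ is small. Send
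\begin{align}
\label{eq:case2}
Y_{\od}=\bigl((x_{t,d_t}+y_t+\mu_t)_{t\text{ active}},\ \ y'+\mu_0\bigr).
\end{align}
If no tester is active, this has at most $\Lambda$ units. If two or more are active, then at most $m-1$ users request idle files. Hence $X_{\od}$ has at most $(m-1)m\Lambda+(m+1)\Lambda=(m^2+1)\Lambda$ units.

\smallskip
\noindent\underline{Decodability:}
The requested idle files are sent directly. An active tester $t$ subtracts $\mu_t$ and $y$ (or $y_t$) from its component and obtains $x_{t,d_t}$. User~$0$ can compute all masks and all vectors $x_{t,a}$. It therefore obtains $(y,y')$ in Case~1 and $y'$ in Case~2, and recovers its file. This proves (C1).

\smallskip
\noindent\underline{Regularity:}
The idle files appear neither in a cache nor in $Y_{\od}$, so it suffices to check (C2) for $Y_{\od}$.

Modulo $Z_0$, the vector $Y_{\od}$ is congruent to $(y,y')$ in Case~1, which is independent by Claim~\ref{claim:side}. In Case~2 it is congruent to $((y_t)_t,U_{d_0})$ or to $((y_t)_t,\psi_{d_0})$. These are independent because the $y_t$ come from distinct unrequested files in $\cG_0$. This proves (C2) for User~$0$, and hence for User~$1$.

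Next, consider a tester $s$. Every entry of $Y_{\od}$ contains a mask symbol that appears in no other entry. Indeed, apart from the masks, the parts $V_a$ and $V_a'$ enter $Y_{\od}$ only for requested files $a$. By (M2), a combination of entries that is computable from $Z_s$ can therefore use only the component of $s$ itself. If that component is present, it is congruent to $x_{s,d_s}$, which is independent modulo $Z_s$. This proves (C2).

Finally, every non-trivial combination of the entries of $Y_{\od}$ contains a symbol of an unrequested file. Thus no non-zero form in a requested small or large file is computable from $X_{\od}$, while a requested idle file is computable in full. This proves (C3) and completes the proof of part (a).

\subsection{Proof of Converse}
\label{subsec:converse}

Consider a demand-private scheme with caches of at most $M_kL$ bits and transmissions of at most $RL$ bits. We divide all entropies by $L$.

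For a tester $t$, a file $a\in\cD_t\setminus\cC$ and a file $i\in[n]\cup\cG$, fix a demand vector in which $t$ requests $a$, User~$0$ requests $i$, and the remaining $m$ users request the $m$ idle files, one each. Let $X_{t,a,i}$ be its transmission. All these transmissions are functions of the same $(P,\overline W)$. The next lemma is our only use of privacy. It rests on the distributional identity of~\cite{Kamath20,Gurjarpadhye22}, applied as in the proof of (DP1) in~\cite{Eswar26}.

\begin{lemma}
\label{lem:idle}
Every $X=X_{t,a,i}$ satisfies $H(X\mid W_{\cC})\le\lambda$.
\end{lemma}
\begin{IEEEproof}
Let $\od$ be the demand vector of $X$, let $c\in\cC$, and let $k$ be the user that requests $c$. Obtain $\od'$ from $\od$ by setting the demand of User~$1$ to $c$. Then $d_k'=d_k$, so $(Z_k,X_{\od})$ and $(Z_k,X_{\od'})$ have the same distribution by Remark~\ref{rem:support}. By \eqref{eq:recovery}, $W_c$ is the same function of these two pairs. Hence
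\begin{align}
H(W_c\mid X_{\od})=H(W_c\mid X_{\od'})\le H(Z_1)\le M_1,
\end{align}
where the first inequality holds because User~$1$ recovers $W_c$ under $\od'$. It follows that
\begin{align}
H(X\mid W_{\cC})=H(X)-H(W_{\cC})+H(W_{\cC}\mid X)\le R-m^2\Lambda+mM_1=\lambda.
\end{align}
\end{IEEEproof}

From now on, \emph{every entropy is also conditioned on $(P,W_{\cC})$}, which we suppress in the notation. The small and large files remain independent and uniform, every user still recovers its file, and
\begin{align}
H(Z_k)\le M_k,\qquad H(X_{t,a,i})\le\lambda.
\end{align}
We show that $\rlo\le r\le\rup$ for the almost entropic function
\begin{align}
\label{eq:defr}
r(A)=H(W_A\mid Z_0,W_{\cG_0},W_{\cG_1}),\qquad A\subseteq[n].
\end{align}

\subsubsection{The cache of User~$0$}
Fix $j\in[n]$. The cache $Z_*$ and the $5g$ transmissions $X_{*,a,j}$, $a\in\cG$, together determine $W_{\cG}$. Their joint entropy given $W_{\cG}$ is therefore at most $M_*+5g\lambda-15g\Lambda=\sigma_*$. Any one of these transmissions, together with $Z_0$, determines $W_j$. Hence $H(W_j\mid Z_0,W_{\cG})\le\sigma_*$, and
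\begin{align}
H(W_{\cG}\mid Z_0)&=H(W_{\cG},W_{[n]}\mid Z_0)-H(W_{[n]}\mid Z_0,W_{\cG})\notag\\
&\ge15g\Lambda+nf-M_0-n\sigma_*=5g\lambda-\sigma.
\end{align}
On the other hand, $H(W_i\mid Z_0)\le\lambda$ for each $i\in\cG$, by decodability. So for disjoint sets $\mathcal I,\mathcal J\subseteq\cG$,
\begin{align}
\label{eq:large}
H(W_{\mathcal J}\mid Z_0,W_{\mathcal I})\ge H(W_{\cG}\mid Z_0)-H(W_{\cG\setminus\mathcal J}\mid Z_0)\ge|\mathcal J|\lambda-\sigma.
\end{align}
Taking $\mathcal J=\emptyset$ shows that $\sigma\ge0$.

\subsubsection{User~$0$ and one tester}
Let $t\in\cT$, $a\in\cD_t\setminus\cC$, $i\in\cG$ and $X=X_{t,a,i}$. Since $(Z_0,X)$ determines $W_i$ and $(Z_t,X)$ determines $W_a$,
\begin{align}
\label{eq:pair1}
H(W_i\mid Z_0,Z_t,W_a)\le H(X\mid Z_t,W_a)=H(X\mid Z_t)-H(W_a\mid Z_t)\le\lambda-H(W_a\mid Z_t).
\end{align}
Exchanging the roles of the two users and applying \eqref{eq:large} gives
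\begin{align}
\label{eq:pair2}
H(W_a\mid Z_0,Z_t,W_i)\le\lambda-H(W_i\mid Z_0)\le\sigma.
\end{align}

\subsubsection{Proof of $r(A)\le\rup(A)$}
Let $t=A^+$. Match the files $i\in\cG_1$ one-to-one with the files $a\in\cG_0$, and sum \eqref{eq:pair1} over the matched pairs. By subadditivity,
\begin{align}
\label{eq:matched}
H(W_{\cG_1}\mid Z_0,Z_t,W_{\cG_0})\le g\lambda-H(W_{\cG_0}\mid Z_t).
\end{align}
Therefore
\begin{align}
H(Z_t\mid Z_0,W_{\cG_0},W_{\cG_1})
&=H(Z_t\mid Z_0,W_{\cG_0})+H(W_{\cG_1}\mid Z_0,Z_t,W_{\cG_0})-H(W_{\cG_1}\mid Z_0,W_{\cG_0})\notag\\
&\le H(Z_t\mid W_{\cG_0})-H(W_{\cG_0}\mid Z_t)+\sigma\label{eq:upper1}\\
&=H(Z_t)-H(W_{\cG_0})+\sigma\notag\\
&\le M_t-3g\Lambda+\sigma,
\end{align}
where \eqref{eq:upper1} follows from \eqref{eq:matched} and \eqref{eq:large}. Now fix any $i\in\cG_1$. By \eqref{eq:pair2},
\begin{align}
r(A)\le H(Z_t\mid Z_0,W_{\cG_0},W_{\cG_1})+\sum_{a\in A}H(W_a\mid Z_0,Z_t,W_i)\le M_t-3g\Lambda+(n+1)\sigma=\rup(A).
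\end{align}

\subsubsection{Proof of $r(A)\ge\rlo(A)$}
Let $t=A^-$ and $\cS=A\cup\cG_0\cup\cG_1$. Put $\delta=H(Z_t\mid W_{\cS})$, which measures the memory that the tester spends on other files. Then
\begin{align}
H(W_{\cS}\mid Z_t)=H(W_{\cS})-H(Z_t)+\delta\ge6g\Lambda+|A|f-M_t+\delta.
\end{align}
So some $a\in\cS$ satisfies
\begin{align}
\label{eq:need}
H(W_a\mid Z_t)\ge\frac{6g\Lambda+|A|f-M_t+\delta}{2g+|A|}.
\end{align}
For this $a$,
\begin{align}
3g\lambda-\sigma&\le H(W_{\cG_2}\mid Z_0,W_{\cG_0},W_{\cG_1})\label{eq:lower1}\\
&\le r(A)+H(Z_t\mid Z_0,W_{\cS})+H(W_{\cG_2}\mid Z_0,Z_t,W_{\cS})\label{eq:lower2}\\
&\le r(A)+\delta+3g\bigl(\lambda-H(W_a\mid Z_t)\bigr).\label{eq:lower3}
\end{align}
Here \eqref{eq:lower1} is \eqref{eq:large}, \eqref{eq:lower2} follows from the chain rule, and \eqref{eq:lower3} applies \eqref{eq:pair1} to each $i\in\cG_2$. Substituting \eqref{eq:need}, we obtain
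\begin{align}
r(A)\ge\rlo(A)+\Bigl(\frac{3g}{2g+|A|}-1\Bigr)\delta\ge\rlo(A),
\end{align}
because $|A|\le g$.

\subsubsection{Passing to the limit}
For $(\bM,R)\in\cR_n$, apply the above with all cache sizes and the rate increased by $\epsilon$. The resulting functions $r$ are bounded by $nf$ and lie in the closed set $\Gent_n$. Any limit point as $\epsilon\to0$ satisfies part (b).

For an $\Fq$-linear scheme, take logarithms to base $q$. For each value of $P$, the function \eqref{eq:defr} is $1/L$ times the rank function of the small files modulo the conditioning forms. Averaging over $P$ gives $r\in\Gamma^q_n$. This completes the proof of Theorem~\ref{thm:embedding}.

\section{Discussion}
\label{sec:discussion}

The converse for $N=K=2$ in~\cite{Eswar26} combines Shannon's inequalities with the entropy identities implied by privacy. For any given system, this method is a finite linear program with rational data. By Theorem~\ref{thm:undecidable}(b), it does not determine $\cR_{n_0}$. Theorem~\ref{thm:embedding}(b) shows how further bounds arise: every information inequality $\sum_Ac_Ah(A)\ge0$ on $n$ variables gives the converse bound
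\begin{align}
\sum_{A:\,c_A>0}c_A\,\rup(A)+\sum_{A:\,c_A<0}c_A\,\rlo(A)\ge0
\end{align}
for $\mathfrak S_n$. By Theorem~\ref{thm:undecidable}(a), however, every sound method whose proofs can be checked by an algorithm misses some valid bound for $\mathfrak S_{n_0}$.

Privacy has a specific role in the construction. By Lemma~\ref{lem:idle}, when $M_1=0$, a tester gains nothing from its cache when it requests an idle file. The demand vectors that use the whole rate then need only leave room for one active tester. The system thus behaves like one in which most users are offline, as in~\cite{Ma22}, although all users are present and their demands are independent.

Our results concern exact characterizations, and do not rule out approximations of the optimal rate. The systems are large, with $K=2^{n+1}+1$ users. We do not know whether the second implication in Corollary~\ref{cor:section} can be reversed. Our schemes satisfy \eqref{eq:privacy}, and we make no claim for colluding users or for users who know the whole library. Finally, the proof needs different users to have different demand sets. Whether the problem is decidable when $\cD_k=[N]$ for all $k$ remains open.

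\appendices

\section{Proof of Theorem~\ref{thm:regular}}
\label{app:regular}

Caches are stored in secret random bases in~\cite{Xu26}, and decoding instructions are encrypted in~\cite{Gurjarpadhye22,Lu25}. We use both devices, and also change the bases of the files and of the transmission.

\textbf{Decoding matrices:} Delete redundant entries from each $Z_k$. Pad each $X_{\od}$ to a common length with fresh uniform symbols from $P$. By (C2), the pair $(Z_k,X_{\od})$ is uniformly distributed. By (C1), there is a unique pair of matrices with
\begin{align}
W_{d_k}=\mathbf A_{k,\od}\,Z_k+\mathbf B_{k,\od}\,X_{\od}.
\end{align}
The left kernel of $\mathbf A_{k,\od}$ consists of the forms in $W_{d_k}$ computable from $X_{\od}$. The left kernel of $\mathbf B_{k,\od}$ consists of those computable from $Z_k$. By (C3), both ranks therefore depend only on $(k,d_k)$. Since $W_{d_k}$ takes all values, the two column spaces together span the whole space.

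A pair of subspaces that span the whole space is determined by their dimensions, up to an invertible linear map. A matrix of a given format is determined by its column space, up to right multiplication by an invertible matrix. So for fixed $(k,d_k)$, all pairs $(\mathbf A_{k,\od},\mathbf B_{k,\od})$ lie in one orbit $\mathcal O_{k,d_k}$ of the transformations
\begin{align}
(\mathbf A,\mathbf B)\mapsto(\mathbf T^{-1}\mathbf A\mathbf S^{-1},\ \mathbf T^{-1}\mathbf B\mathbf Q^{-1}),
\end{align}
where $\mathbf T$, $\mathbf S$ and $\mathbf Q$ are invertible.

\textbf{Cache Placement:} Let each file consist of $\ell$ columns of $F_iu$ symbols. The server draws independent uniform invertible matrices: $\mathbf T_i$ for each file, $\mathbf S_k$ for each user, and $\mathbf Q$. It runs the given scheme on the files $\mathbf T_iW_i$, column by column, with independent padding. User $k$ stores $\mathbf S_kZ_k$ and an independent uniform key.

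\textbf{Delivery:} The server sends $\mathbf QX_{\od}$. For each $k$, it also sends
\begin{align}
J_k=\bigl(\mathbf T_{d_k}^{-1}\mathbf A_{k,\od}\,\mathbf S_k^{-1},\ \mathbf T_{d_k}^{-1}\mathbf B_{k,\od}\,\mathbf Q^{-1}\bigr),
\end{align}
padded to a fixed length and encrypted with the key of user $k$ as a one-time pad. The keys and ciphertexts have lengths independent of $\ell$, so their cost vanishes as $\ell\to\infty$.

\textbf{Decodability:} User $k$ decrypts $J_k$, applies its two matrices to $\mathbf S_kZ_k$ and $\mathbf QX_{\od}$, and adds the results to obtain $W_{d_k}$.

\textbf{Privacy:} Fix $\od$. Given all matrices and keys, the pair $(\mathbf S_kZ_k,\mathbf QX_{\od})$ is uniform, so it is independent of them. The pair $J_k$ is uniform on $\mathcal O_{k,d_k}$ and independent of the key of user $k$. The other users' ciphertexts are uniform and independent of all of these. Hence the distribution of everything that user $k$ sees depends only on $d_k$. This proves that $(\bM,R)\in\cR^q$.

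\textbf{Binary files:} Let $L=\lfloor u\ell\log_2q\rfloor$. For file $i$, put $\alpha=2^{F_iL}$ and $\beta=q^{F_iu\ell}$, so that $\alpha\le\beta$. Given a uniform $W_i\in[\alpha]$, the server draws an independent uniform $\xi_i\in[\beta]$ and sets
\begin{align}
W_i'=\lfloor(\beta W_i+\xi_i)/\alpha\rfloor.
\end{align}
Since $\beta W_i+\xi_i$ is uniform on $[\alpha\beta]$, the variable $W_i'$ is uniform on $[\beta]$, and we regard it as a $q$-ary file. Given $W_i'$, the integer $W_i$ takes at most two values, and these are consecutive.

The server runs the above scheme on the files $W_i'$. It also sends user $k$ the parity of $W_{d_k}$, encrypted with one more key bit. User $k$ then recovers $W_{d_k}$. Given the rest of its observation, this parity has a fixed conditional distribution that depends only on $d_k$ and the decoded file $W'_{d_k}$. Privacy is therefore preserved, and $(\bM,R)\in\cR$.

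\section{Proof of Theorem~\ref{thm:undecidable}}
\label{app:undecidable}

\subsection{Proof of (a) and (b)}

Let $n=n_0$. Corollary~\ref{cor:section} concerns only a section of $\cR_n$, whereas a converse bound must hold on the whole region. We therefore construct an affine map from all of $\cR_n$ into $\Gent_n$.

For non-empty $B\subseteq[n]$, let $\varphi_B(A)=1$ if $A\cap B\ne\emptyset$, and let $\varphi_B(A)=0$ otherwise. Each $\varphi_B$ is a rank function. By M\"obius inversion, every set function $e$ can be written as
\begin{align}
\label{eq:mobius}
e=\sum_{B\ne\emptyset}\gamma_B\varphi_B,\qquad \gamma_B=-\sum_{S\subseteq B}(-1)^{|B\setminus S|}\,e([n]\setminus S).
\end{align}
In particular, $|\gamma_B|\le2^n\max_A|e(A)|$. With $\rlo(\emptyset)=0$, define
\begin{align}
\Delta=\sum_{A\ne\emptyset}\bigl(\rup(A)-\rlo(A)\bigr),\qquad
\Phi=\tight\Bigl(\rlo+2^n\Delta\sum_{B\ne\emptyset}\varphi_B\Bigr).
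\end{align}
Both are affine functions of $(\bM,R)$ with rational coefficients.

Let $(\bM,R)\in\cR_n$, and take $r$ from Theorem~\ref{thm:embedding}(b). Then $|\rlo(A)-r(A)|\le\Delta$ for all $A$. Applying \eqref{eq:mobius} to $e=\rlo-r$ shows that the argument of $\tight$ above equals $r$ plus a non-negative combination of the $\varphi_B$. Hence $\Phi(\cR_n)\subseteq\Gent_n$. It follows that the set
\begin{align}
\mathcal V=\Bigl\{s\,\Phi(z)+\sum_{j\in[n]}s_j\varphi_{\{j\}}\ :\ z\in\cR_n,\ s\ge0,\ s_j\ge0\Bigr\}
\end{align}
is contained in $\Gent_n$.

Next, let $h$ be a rank function over $\mathbb F_2$, and choose $\theta>0$ with $\theta h([n])\le1$. By Theorem~\ref{thm:embedding}(a), $v(\theta h)\in\cR_n$. By \eqref{eq:match}, we have $\Delta=0$ and $\Phi=3g\theta\,\tight h$ at this tuple. By \eqref{eq:tight}, $h\in\mathcal V$. So Fact~\ref{fact:inequalities} applies to $\mathcal V$.

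An integer vector $c$ satisfies $c\cdot h\ge0$ for all $h\in\mathcal V$ if and only if $c\cdot\varphi_{\{j\}}\ge0$ for all $j$ and
\begin{align}
c\cdot\Phi(\bM,R)\ge0
\end{align}
is a linear converse bound for $\mathfrak S_n$. The first condition is decidable. An enumeration of the linear converse bounds would thus give an enumeration of these vectors $c$, contrary to Fact~\ref{fact:inequalities}. This proves (a).

If $\cR_n$ had a description as in (b), the validity of a given rational inequality on $\cR_n$ would be a first-order sentence about the ordered field of real numbers. Such sentences are decidable~\cite{Tarski51}, which contradicts (a). This proves (b).

\subsection{Proof of (c)}

A rank function over an arbitrary field is also a rank function over some finite field. To see this, take the ring generated by the entries of a representing matrix and the inverses of its non-zero minors, and reduce modulo a maximal ideal. The quotient is a finite field, and exactly the same minors vanish in it. Hence the limits in the first half of Fact~\ref{fact:matroids} lie in the cones $\Glin_n$.

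Given a word $w$, compute the list of matroids in Fact~\ref{fact:matroids}. For each matroid $h$ in the list, on $n$ elements say, form the system $\mathfrak S_n$ and the rational tuple $v(h/n)$. Here $h/n$ is a polymatroid with values in $[0,1]$. By Corollary~\ref{cor:section}, at least one of these tuples is achievable if $w\ne1$, and none is achievable if $w=1$. An algorithm for achievability would therefore solve the word problem of the group, which is impossible.

\end{document}
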